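\documentclass[letterpaper,10pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator\tr{Tr}
\DeclareMathOperator\Ent{Ent}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}(\mathcal{A})}
\newcommand{\Hol}{\mathcal{C}^{\frac{\alpha}{2},\alpha}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title[A barrier for exploratory policy improvement]{Convergence of exploratory policy improvement by a quadratic barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the theorem of Tang and Zhou that exploratory policy improvement
converges exponentially for diffusions with controlled drift.
Adding a quadratic function of the latest increment to the current value function produces a supersolution of the
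Hamilton--Jacobi--Bellman equation, and the theorem follows by verification.
The constants are explicit, and the exponent does not depend on the temperature.
The same barrier controls the error when the $q$-function is only known approximately.
\end{abstract}

\maketitle

\section{Introduction}

Reinforcement learning in continuous time is often formulated, following \cite{WZZ20}, as a control problem
in which actions are randomized and their entropy is rewarded with a weight $\gamma>0$, the temperature.
The basic algorithm is a version of Howard's policy iteration \cite{How60} called {\em exploratory policy improvement}:
compute the value $J^n$ of the current policy, and pass to the Gibbs policy determined by $\nabla J^n$.
In the $q$-learning of Jia and Zhou \cite{JZ23}, the Gibbs exponent is learned from data.

Tang and Zhou \cite[Theorem 3.2]{TZ} proved that if only the drift is controlled,
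then $J^n$ converges to the optimal value $J^*$ at any prescribed geometric rate.
Their analysis of $q$-learning is built on a perturbation of this result.
Their proof, like the other proofs of exponential convergence that we know for such diffusions \cite{JWYZZ, KSS20, MWZ, TWZ},
starts from a solution of the nonlinear Hamilton--Jacobi--Bellman (HJB) equation
and sets up a recursion for the gradient error $\nabla J^*-\nabla J^n$.

This paper shows that both steps can be dropped.
Suppose that $J^*-J^n\le m$, where $m(t)=ce^{\lambda(T-t)}$, and let $u=J^{n+1}-J^n$.
Given $\rho\in(0,1)$, the chain rule shows that for a suitable $\lambda$,
\begin{equation}
\label{eq:idea}
J^{n+1}+\rho\left(m-\frac{(m-u)^2}{2m}\right)
\end{equation}
is a supersolution of the HJB equation.
It therefore dominates $J^*$, and so $J^*-J^{n+1}\le\rho m$.
From this we obtain:
\begin{itemize}[itemsep = 3 pt]
\item
the exponential convergence theorem of \cite{TZ}, with an exponent free of $\gamma$ (Theorem \ref{thm:main});
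\item
its counterpart for inexact $q$-functions, without uniform bounds on the iterates (Theorem \ref{thm:semi}).
\end{itemize}
We also give a direct passage from convergence of the $q$-learning parameters to a regret bound (Theorem \ref{thm:q}).
The convergence of the parameters is a question of stochastic approximation, and is a hypothesis there.

The proof of Theorem \ref{thm:main} uses It\^o's formula, the Gibbs variational principle and the inequality $a^2+b^2\ge 2ab$.
Two classical existence theorems, for stochastic differential equations (SDEs) and for linear parabolic equations,
are quoted only to make the algorithm well defined, and no constant from them enters the bound.
We need no backward SDE, change of measure, heat kernel estimate or stability estimate for Gibbs measures.
Nor do we need an optimal policy or any regularity of $J^*$.

Section \ref{sc2} fixes the setting.
Section \ref{sc3} discusses earlier proofs, and states and proves the main theorem.
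Section \ref{sc4} treats $q$-learning, and Section \ref{sc5} has closing comments.

\section{Background}
\label{sc2}

We use the following notation.
\begin{itemize}[itemsep = 3 pt]
\item
$Q:=[0,T]\times\mathbb{R}^d$. We write $|\cdot|$ for the Euclidean or spectral norm, $|\cdot|_\infty$ for the sup-norm,
and $\nabla$, $\nabla^2$ for derivatives in $x$.
\item
The action space $\cA$ is a compact subset of a Euclidean space, with volume $|\cA|>0$,
and $\cP$ is the set of probability densities on it.
The entropy of $\mu\in\cP$ is $\Ent(\mu):=-\int_\cA\mu\log\mu\,da\in[-\infty,\log|\cA|]$.
\item
For a fixed $\alpha\in(0,1)$, $\Hol$ is the space of bounded functions on $Q$ that are
$\frac\alpha2$-H\"older in $t$ and $\alpha$-H\"older in $x$.
\item
$\cV$ is the space of $v\in\mathcal{C}(Q)\cap\mathcal{C}^{1,2}([0,T)\times\mathbb{R}^d)$ with $\nabla v$ bounded.
Differential inequalities are understood pointwise on $[0,T)\times\mathbb{R}^d$.
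\end{itemize}

\subsection{Exploratory control problem}
The data are a drift $b(t,x,a)\in\mathbb{R}^d$, a diffusion matrix $\sigma(t,x)\in\mathbb{R}^{d\times d}$,
rewards $r(t,x,a)$ and $h(x)$, a discount rate $\beta\ge0$ and a temperature $\gamma>0$.
They satisfy Assumption \ref{assump} below throughout.
For $\mu\in\cP$, let
\begin{gather*}
b^\mu:=\int_\cA b(\cdot,a)\mu(a)\,da,\qquad f^\mu:=\int_\cA r(\cdot,a)\mu(a)\,da+\gamma\Ent(\mu),\\
\cL^\mu v:=\partial_t v+\frac12\tr(\sigma\sigma^T\nabla^2v)+b^\mu\cdot\nabla v-\beta v.
\end{gather*}
A {\em control} is a progressively measurable $\cP$-valued process $(\pi_s)$, together with a solution of
\begin{equation}
\label{eq:SDE}
dX_s=b^{\pi_s}(s,X_s)\,ds+\sigma(s,X_s)\,dW_s,\qquad X_t=x,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion. Its value is
\begin{equation*}
J(t,x;\pi):=\mathbb{E}\left[\int_t^Te^{-\beta(s-t)}f^{\pi_s}(s,X_s)\,ds+e^{-\beta(T-t)}h(X_T)\right]\in[-\infty,\infty),
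\end{equation*}
and $J^*(t,x)$ is the supremum of $J(t,x;\pi)$ over all controls.

A {\em policy} is a measurable family of densities $\pi(\cdot\,|\,t,x)$.
We define $b^\pi$, $f^\pi$ and $\cL^\pi$ by taking $\mu=\pi(\cdot\,|\,t,x)$ at each point $(t,x)$.
An SDE with bounded measurable drift, and a bounded, uniformly nondegenerate diffusion matrix that is Lipschitz in $x$,
has a unique strong solution \cite{Ver81}.
So each policy defines a control $\pi_s=\pi(\cdot\,|\,s,X_s)$.
We call a policy {\em regular} if $\log\pi(a\,|\,\cdot,\cdot)$ is bounded in $\Hol$, uniformly in $a$.

Two auxiliary functions will be used:
\begin{equation*}
g(t,x):=e^{-\beta(T-t)}h(x),\qquad \ell(t):=\int_t^Te^{-\beta(s-t)}\,ds\le T-t.
\end{equation*}
They satisfy
\begin{equation}
\label{eq:gl}
\cL^\mu g=e^{-\beta(T-t)}\left(\tfrac12\tr(\sigma\sigma^T\nabla^2h)+b^\mu\cdot\nabla h\right),\qquad \cL^\mu\ell=-1.
\end{equation}

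\subsection{Gibbs policies and $q$-functions}
For a bounded measurable function $F$ on $\cA$, let $\Gamma[F]$ be the density proportional to $e^{F/\gamma}$.
The Gibbs variational principle says that
\begin{equation}
\label{eq:Gibbs}
\Gamma[F]\ \text{ maximizes }\ \mu\mapsto\int_\cA F\mu\,da+\gamma\Ent(\mu)\ \text{ over }\cP.
\end{equation}
Indeed, this functional is a constant minus $\gamma$ times the relative entropy of $\mu$ with respect to $\Gamma[F]$.

For $v\in\cV$, put
\begin{equation*}
q[v](t,x,a):=\partial_tv+\frac12\tr(\sigma\sigma^T\nabla^2v)+b(t,x,a)\cdot\nabla v-\beta v+r(t,x,a).
\end{equation*}
When $v$ is the value of a policy, this is the $q$-function of that policy \cite{JZ23}. By definition,
\begin{equation}
\label{eq:qL}
\cL^\mu v+f^\mu=\int_\cA q[v](\cdot,a)\mu(a)\,da+\gamma\Ent(\mu).
\end{equation}

\section{Convergence of exploratory policy improvement}
\label{sc3}

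Given an initial policy $\pi^1$, the algorithm sets, for $n\ge1$,
\begin{equation}
\label{eq:PI}
J^n:=J(\cdot,\cdot;\pi^n),\qquad
\pi^{n+1}(\cdot\,|\,t,x):=\Gamma\big[b(t,x,\cdot)\cdot\nabla J^n(t,x)+r(t,x,\cdot)\big].
\end{equation}
Terms free of $a$ do not affect $\Gamma$, so equivalently $\pi^{n+1}=\Gamma[q[J^n]]$.

Convergence without a rate was shown, on an infinite horizon, by Huang, Wang and Zhou \cite{HWZ}.
For the rate, Tang and Zhou \cite{TZ} represent $J^n$ and $J^*$ by backward SDEs under a new measure.
They combine a bound on $\nabla J^*$ with total variation estimates for Gibbs measures,
and then apply a contraction lemma of Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite{KSS20}.
The most direct earlier proof known to us is that of Ma, Wang and Zhang \cite{MWZ}, for differentiable data.
They estimate the gradient error on short time intervals by the Bismut--Elworthy--Li formula, and induct over a partition of $[0,T]$.
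They also observe that the Hamiltonian is Lipschitz in the gradient uniformly in $\gamma$,
which is the reason that our exponent is free of $\gamma$.
Tran, Wang and Zhang \cite{TWZ} use Schauder and energy estimates on an infinite horizon,
and Jiao et al.\ \cite{JWYZZ} use gradient bounds for transition densities.
These methods also give convergence of derivatives, and \cite{MWZ} gives a doubly exponential rate at fixed $\gamma$.
We do not recover those conclusions.

Closer in spirit to our proof are recent works on controlled diffusion coefficients, which study the increment $J^{n+1}-J^n$.
Miao \cite{Miao} deduces convergence from the vanishing of the increments, by a parabolic growth estimate; see also \cite{PIC}.
Wang and Zhou \cite{WZ} bound the error in terms of the increment by a switching argument,
and obtain algebraic rates in weighted sup-norms on an infinite horizon.
To our knowledge the supersolution \eqref{eq:idea} is new, but its two ingredients are old.
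Squaring $m-u$ is the usual way to bound the quadratic variation of a bounded supermartingale (see \cite{DM82}),
and exponential weights in time go back to Bielecki \cite{Bie56}.

\begin{assumption}
\label{assump}
$~$
\begin{enumerate}
\item[(i)]
$b,r,\sigma$ are continuous, and there are $\overline b,\overline r,\overline\sigma>0$ with
$|b|\le\overline b$, $|r|\le\overline r$, $|\sigma|\le\overline\sigma$ and $|\sigma^{-1}|\le\overline\sigma$.
\item[(ii)]
$b,r,\sigma$ are bounded in $\Hol$ uniformly in $a$, and $\sigma$ is Lipschitz in $x$ uniformly in $t$.
\item[(iii)]
$\nabla h$ and $\nabla^2h$ are bounded and $\alpha$-H\"older.
\item[(iv)]
The policy $\pi^1$ is regular.
\end{enumerate}
\end{assumption}

These conditions are contained in \cite[Assumption 3.1]{TZ}.
(Nondegeneracy is written there as $|\sigma|\ge1/\overline\sigma$, and is used in the form $|\sigma^{-1}|\le\overline\sigma$.)
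Define the finite constants
\begin{gather*}
\kappa:=2\overline b\overline\sigma,\qquad
R:=\overline r+\overline b|\nabla h|_\infty+\tfrac12|\tr(\sigma\sigma^T\nabla^2h)|_\infty,\\
D:=\sup_Q\big(\log|\cA|-\Ent(\pi^1)\big),\qquad M:=2R+\gamma D.
\end{gather*}

\begin{theorem}
\label{thm:main}
Under Assumption \ref{assump}, put $L:=2\kappa$ and $C:=M^2/\kappa^4$.
For all $\eta\in(0,1)$, $n\ge1$ and $(t,x)\in Q$,
\begin{equation}
\label{eq:main}
|J^*(t,x)-J^n(t,x)|^2\le C\eta^ne^{\theta(T-t)},\qquad\text{where }\theta:=(1+\eta^{-1})L^2.
\end{equation}
\end{theorem}

Let us compare this with \cite[Theorem 3.2]{TZ}.
First, the bound there is \eqref{eq:main} with $\theta$ replaced by the larger exponent
\begin{equation*}
\theta(\gamma)=\beta+(1+\eta^{-1})L^2\left(1+e^{L/\gamma}+\gamma^{-1}e^{L/\gamma}\right)^2,
\end{equation*}
which blows up as $\gamma\to0$.

Second, $C$ is stated there to be independent of $\gamma$. Here $\gamma$ enters only through $\gamma D$.
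So for any $\pi^1$, one constant serves for all $\gamma$ in a bounded interval $(0,\gamma_0]$.
One constant serves for all $\gamma>0$ if $\pi^1$ is uniform,
or if $\pi^1$ is obtained by \eqref{eq:PI} from a given function $J^0$ with bounded gradient, which is how the proof in \cite{TZ} is initialized.
In the latter case $\gamma D\le\gamma\sup\log(|\cA|\pi^1)\le2(\overline b|\nabla J^0|_\infty+\overline r)$.
For a fixed nonuniform $\pi^1$, no constant can serve as $\gamma\to\infty$.
Indeed, the value of the uniform policy minus $J^1$ is then affine in $\gamma$, with positive slope at some $(t,x)$,
while $\theta(\gamma)$ stays bounded.

Third, our constants do not depend on $\eta$. For $n\ge2$, the choice $\eta=1/n$ gives
$|J^*-J^n|_\infty^2\le Ce^{(n+1)L^2T}n^{-n}$.

\subsection{Auxiliary results}

The two lemmas here are standard. The first is the verification principle.

\begin{lemma}
\label{lem:ver}
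Let $v\in\cV$.
\begin{enumerate}
\item[(i)]
If $\cL^\mu v+f^\mu\le0$ for all $\mu\in\cP$ and $v(T,\cdot)\ge h$, then $J^*\le v$.
\item[(ii)]
If $\cL^\pi v+f^\pi\ge0$ for a policy $\pi$ and $v(T,\cdot)=h$, then $v\le J(\cdot,\cdot;\pi)$.
Equality holds if $\cL^\pi v+f^\pi=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any control and $t\le\tau<T$, It\^o's formula along \eqref{eq:SDE} gives
\begin{equation*}
e^{-\beta(\tau-t)}v(\tau,X_\tau)=v(t,x)+\int_t^\tau e^{-\beta(s-t)}\cL^{\pi_s}v(s,X_s)\,ds+N_\tau,
\end{equation*}
where $N$ is a centered martingale on $[t,T]$ because $\sigma^T\nabla v$ is bounded.
Replace $\cL^{\pi_s}v$ by $-f^{\pi_s}$, which is an upper bound for it in (i) and a lower bound in (ii).
Then let $\tau\uparrow T$ and take expectations.
\end{proof}

The second says that the algorithm is well defined.
We use the solvability of linear parabolic equations \cite[Chapter IV, Theorem 5.1]{LSU68}:
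if $\sigma\sigma^T$ is uniformly positive definite and $\sigma,b^\pi,G\in\Hol$,
then $\cL^\pi w=G$, $w(T,\cdot)=0$ has a classical solution with $w,\nabla w,\nabla^2w,\partial_tw\in\Hol$.

\begin{lemma}
\label{lem:eval}
If $\pi^n$ is regular, then
\begin{equation}
\label{eq:eval}
J^n\in\cV,\qquad\cL^{\pi^n}J^n+f^{\pi^n}=0,\qquad J^n(T,\cdot)=h,
\end{equation}
and the policy $\pi^{n+1}$ in \eqref{eq:PI} is regular. Hence the iterates \eqref{eq:PI} satisfy \eqref{eq:eval} for all $n$.
\end{lemma}
\begin{proof}
The functions $b^{\pi^n}$, $f^{\pi^n}$ and, by \eqref{eq:gl}, $\cL^{\pi^n}g$ lie in $\Hol$.
Let $w$ be the solution above for $G=-f^{\pi^n}-\cL^{\pi^n}g$.
Lemma \ref{lem:ver}(ii) gives $J^n=g+w$, and \eqref{eq:eval} follows.
Moreover $b\cdot\nabla J^n+r$ is bounded in $\Hol$ uniformly in $a$, and hence so is $\log\pi^{n+1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

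For $\rho\in(0,1)$, set
\begin{equation}
\label{eq:lambda}
\lambda:=\kappa^2(1+\rho^{-1})^2.
\end{equation}

\begin{lemma}
\label{lem:key}
Let $m(t)=ce^{\lambda(T-t)}$ with $c>0$. If $J^*-J^n\le m$ on $Q$, then $J^*-J^{n+1}\le\rho m$ on $Q$.
\end{lemma}
\begin{proof}
Put $u:=J^{n+1}-J^n$ and $z:=|\sigma^T\nabla u|$.
By \eqref{eq:Gibbs}, \eqref{eq:qL} and \eqref{eq:eval}, for every $\mu\in\cP$,
\begin{equation}
\label{eq:greedy}
\cL^\mu J^n+f^\mu\le\cL^{\pi^{n+1}}J^n+f^{\pi^{n+1}}=-\cL^{\pi^{n+1}}u.
\end{equation}
The left side vanishes for $\mu=\pi^n$.
Thus $\cL^{\pi^{n+1}}u\le0$, and $J^n\le J^{n+1}$ by Lemma \ref{lem:ver}(ii).
Since $J^{n+1}\le J^*$, we have $0\le u\le m$.

Changing the density changes only the drift, so
\begin{equation*}
\cL^\mu u=\cL^{\pi^{n+1}}u+(b^\mu-b^{\pi^{n+1}})\cdot\nabla u\le\cL^{\pi^{n+1}}u+\kappa z.
\end{equation*}
Combining this first with $\cL^{\pi^{n+1}}u\le0$ and then with \eqref{eq:greedy}, we get
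\begin{equation}
\label{eq:two}
\cL^\mu u\le\kappa z\qquad\text{and}\qquad\cL^\mu(J^n+u)+f^\mu\le\kappa z.
\end{equation}

Now let
\begin{equation*}
\Psi:=m-\frac{(m-u)^2}{2m}=\frac m2+u-\frac{u^2}{2m}.
\end{equation*}
As $0\le u\le m$, we have $\Psi\in\cV$ and $0\le\Psi\le m$. The chain rule and \eqref{eq:two} give
\begin{equation*}
\begin{aligned}
\cL^\mu\Psi&=\Big(1-\frac um\Big)\cL^\mu u-\frac{z^2}{2m}-\frac{\lambda+\beta}{2}\Big(m+\frac{u^2}{m}\Big)\\
&\le\kappa z-\frac{z^2}{2m}-\frac{\lambda m}{2}\ \le\ (\kappa-\sqrt\lambda)z\ =\ -\frac{\kappa z}{\rho}.
\end{aligned}
\end{equation*}
By \eqref{eq:two} again, $v:=J^n+u+\rho\Psi$ satisfies $\cL^\mu v+f^\mu\le0$ for all $\mu$.
Also $v(T,\cdot)\ge h$. Lemma \ref{lem:ver}(i) yields
\begin{equation}
\label{eq:concl}
J^*\le v\le J^n+u+\rho m,
\end{equation}
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:gl}, $\cL^\mu g+f^\mu$ lies between $\gamma\Ent(\mu)-R$ and $\gamma\Ent(\mu)+R$, and $\cL^\mu\ell=-1$.
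So the two parts of Lemma \ref{lem:ver} give
\begin{equation*}
J^*\le g+(\gamma\log|\cA|+R)\,\ell,\qquad J^1\ge g+(\gamma\log|\cA|-\gamma D-R)\,\ell.
\end{equation*}
Since $\ell\le\lambda^{-1}e^{\lambda(T-t)}$ and $\lambda\ge\kappa^2/\rho$, it follows that
\begin{equation}
\label{eq:init}
J^*-J^1\le M\ell\le M\kappa^{-2}\rho\,e^{\lambda(T-t)}.
\end{equation}
By Lemma \ref{lem:key} and induction, $0\le J^*-J^n\le M\kappa^{-2}\rho^ne^{\lambda(T-t)}$ for all $n\ge1$.
Take $\rho=\sqrt\eta$ and square. As $2\lambda\le4\kappa^2(1+\eta^{-1})=\theta$, we obtain \eqref{eq:main}.
\end{proof}

\section{$q$-learning and regret}
\label{sc4}

In $q$-learning, the Gibbs exponent is taken from a parametric family of measurable functions $q^\phi(t,x,a)$.
Stochastic approximation produces parameters $\phi_n$, and the iteration becomes
\begin{equation}
\label{eq:qPI}
J^n:=J(\cdot,\cdot;\pi^n),\qquad\pi^{n+1}(\cdot\,|\,t,x):=\Gamma[q^{\phi_{n+1}}(t,x,\cdot)].
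\end{equation}
The rule for updating $\phi_n$ plays no role below.
We state two results and prove them in Section \ref{sc43}.

\subsection{Semi-$q$-learning}

This is the name given in \cite{TZ} to the case where $J^n$ is available and only its $q$-function is learned.
As in that paper, we take the $J^n$ to be classical solutions, so that their $q$-functions are defined.
By Lemma \ref{lem:eval}, this is automatic when the policies are regular.

\begin{theorem}
\label{thm:semi}
Under Assumption \ref{assump}, suppose that the iterates \eqref{eq:qPI} satisfy \eqref{eq:eval},
and that $\delta_n:=|q[J^n]-q^{\phi_{n+1}}|_\infty<\infty$ for each $n$.
Let $\rho\in(0,1)$, and let $\lambda$ be given by \eqref{eq:lambda}. Then
\begin{equation}
\label{eq:semi}
0\le J^*(t,x)-J^n(t,x)\le\frac{e^{\lambda(T-t)}}{\kappa^2}\left(M\rho^n+\sum_{k=1}^{n-1}\rho^{n-k}\delta_k\right).
\end{equation}
\end{theorem}

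Summing, the regret $\sum_{k\le n}(J^*-J^k)$ is at most a constant times $M+\sum_{k<n}\delta_k$.

The further hypotheses of \cite[Theorem 4.2]{TZ} give $\sup_k\delta_k\le2\overline b\sup_k|\nabla J^k|_\infty<\infty$.
The bracket in \eqref{eq:semi} is then bounded in $n$, so taking $\rho=\eta$ and squaring yields
\begin{equation*}
|J^*-J^n|_\infty^2\le C'\left(\eta^n+\sum_{k=1}^{n-1}\eta^{n-k}\delta_k\right),
\end{equation*}
where $C'$ depends only on $\eta,\kappa,T,M$ and $\sup_k\delta_k$.
This is the estimate of that theorem, without its factors $e^{L/\gamma}$.

\subsection{$q$-learning}

When the parameters are known to converge, $\pi^n$ can be compared directly with the optimal policy, and no recursion is needed.
This is the classical bound on the loss of a nearly greedy policy \cite{SY94};
see \cite[Corollary 3.1]{JWYZZ} for the underlying identity in the present setting.

\begin{assumption}
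\label{assump2}
There are a parameter $\phi^*$ and constants $K,\nu>0$ and $p\in(0,1]$ such that:
\begin{enumerate}
\item[(i)]
$J^*\in\cV$, $\sup_\mu(\cL^\mu J^*+f^\mu)=0$, and $\Delta:=|q[J^*]-q^{\phi^*}|_\infty<\infty$;
\item[(ii)]
$|q^\phi-q^{\phi^*}|_\infty\le K|\phi-\phi^*|^p$ for all $\phi$;
\item[(iii)]
$\mathbb{E}|\phi_n-\phi^*|^2\le Kn^{-\nu}$ for all $n$.
\end{enumerate}
\end{assumption}

Conditions (i) and (ii) belong to the setting of \cite[Theorem 4.4]{TZ}.
Condition (iii) is the only fact about the stochastic approximation used in the proof of that theorem,
where it is obtained by reference to \cite[Theorem 22]{BMP90}.
We assume it, and do not derive it from the local stability conditions of \cite{TZ}.

\begin{theorem}
\label{thm:q}
Under Assumptions \ref{assump} and \ref{assump2}, put $K':=2TK^{1+p/2}$.
For $n\ge2$ and $\varepsilon\in(0,1)$, each of the following holds with probability at least $1-\varepsilon$:
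\begin{align*}
|J^*-J^n|_\infty&\le2T\Delta+K'\varepsilon^{-p/2}n^{-\nu p/2},\\
\sum_{k=1}^n|J^*-J^k|_\infty&\le MT+2T\Delta n+K'\varepsilon^{-p/2}\sum_{k=2}^nk^{-\nu p/2}.
\end{align*}
\end{theorem}

The corresponding rate in \cite[Theorem 4.4]{TZ} is $n^{-\nu p/4}(\ln n)^{1/2}$, for small $\Delta$.
When $\Delta=0$ and $\nu=p=1$, the regret above is of order $n^{1/2}$, in place of $n^{3/4}(\ln n)^{1/2}$.

\subsection{Proofs}
\label{sc43}

Changing $F$ by at most $\delta$ changes the functional in \eqref{eq:Gibbs} by at most $\delta$.
So by \eqref{eq:qL}, if $v\in\cV$, $|q[v]-q^\phi|_\infty\le\delta$ and $\pi=\Gamma[q^\phi]$, then
\begin{equation}
\label{eq:near}
\cL^\mu v+f^\mu\le\cL^\pi v+f^\pi+2\delta=\cL^\pi(v-2\delta\ell)+f^\pi\qquad\text{for all }\mu\in\cP.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:semi}]
Write the right side of \eqref{eq:semi} as $c_ne^{\lambda(T-t)}$, so that $c_{n+1}=\rho(c_n+\delta_n/\kappa^2)$.
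The case $n=1$ is \eqref{eq:init}. Assume \eqref{eq:semi} for some $n$, and put
\begin{equation*}
u:=J^{n+1}-J^n+2\delta_n\ell,\qquad m:=(c_n+2\delta_n/\lambda)\,e^{\lambda(T-t)}.
\end{equation*}
By \eqref{eq:near} and \eqref{eq:eval},
\begin{equation*}
\cL^\mu J^n+f^\mu\le\cL^{\pi^{n+1}}(J^n-2\delta_n\ell)+f^{\pi^{n+1}}=-\cL^{\pi^{n+1}}u,
\end{equation*}
which takes the place of \eqref{eq:greedy}.
The choice $\mu=\pi^n$ gives $\cL^{\pi^{n+1}}u\le0$, and Lemma \ref{lem:ver}(ii) applied to $J^n-2\delta_n\ell$ gives $u\ge0$.
Also $u\le J^*-J^n+2\delta_n\ell\le m$.
These are the only properties of $u\in\cV$ used to derive \eqref{eq:two} and \eqref{eq:concl}. Hence
\begin{equation*}
J^*-J^{n+1}\le2\delta_n\ell+\rho m\le\left(\rho c_n+\frac{2(1+\rho)}{\lambda}\,\delta_n\right)e^{\lambda(T-t)}.
\end{equation*}
Since $2(1+\rho)/\lambda=2\rho^2/(\kappa^2(1+\rho))\le\rho/\kappa^2$, the bracket is at most $c_{n+1}$.
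\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:q}]
For $k\ge2$, let $\xi_k:=|\phi_k-\phi^*|^p$ and $\delta:=\Delta+K\xi_k$, so that $|q[J^*]-q^{\phi_k}|_\infty\le\delta$.
Apply \eqref{eq:near} to $v=J^*$ and take the supremum over $\mu$.
This gives $\cL^{\pi^k}(J^*-2\delta\ell)+f^{\pi^k}\ge0$, and so by Lemma \ref{lem:ver}(ii),
\begin{equation*}
0\le J^*-J^k\le2T(\Delta+K\xi_k).
\end{equation*}
By Assumption \ref{assump2}(iii), $\|\xi_k\|_{L^{2/p}}\le K^{p/2}k^{-\nu p/2}$.
By Markov's inequality, a random variable $S\ge0$ satisfies $S\le\varepsilon^{-p/2}\|S\|_{L^{2/p}}$
with probability at least $1-\varepsilon$.
The first bound follows with $S=\xi_n$.
For the second, take $S=\sum_{k=2}^n\xi_k$, use Minkowski's inequality, and bound the term $k=1$ by $MT$ using \eqref{eq:init}.
\end{proof}

\section{Conclusion}
\label{sc5}

After one step of policy improvement, the new value fails to be a supersolution of the HJB equation
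by at most a multiple of the gradient of the increment.
A concave function of the increment absorbs this defect, and the convergence theorem of Tang and Zhou follows.
The argument depends on the control acting only on the drift.
When the diffusion coefficient is controlled, the defect involves the Hessian of the increment,
and we do not know whether a comparable barrier exists.

\end{document}
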